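# Change Estimation in Dense Ising Models with Random Signs at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the change between two dense $p$-dimensional Ising models from $n\ll p$ samples of each. Each coupling matrix is assumed to be the sum of two parts. One is an arbitrary fixed matrix with bounded $\ell_1$ row norms. The other has independent, symmetric, sub-Gaussian entries, whose scales have known upper bounds with bounded $\ell_2$ row norms. This class contains the Sherrington–Kirkpatrick model at every fixed temperature, including the glassy phase. No condition on the density ratio or on correlation decay is needed.

A polynomial-time estimator recovers every entry of the change to accuracy $\epsilon$ from $n=\epsilon^{-2}\exp O(\sqrt{\log(p/\epsilon)})$ samples, with high probability over the couplings and the data. For $1/p\le\epsilon\le 1/3$, this is optimal over the class up to the constant in the exponent. The Gaussian width error bound of direct change estimation follows for every sign-invariant norm, up to a factor $(np)^{o(1)}$. We also show that a fixed set of $s$ edges, each changed by at least a constant, is recovered exactly from $(\log p)^5\exp O(\sqrt{\log 2s})$ samples.

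## 1 Introduction

A network with too many parameters to learn may still differ from a second network in a simple way. Given $n$ samples from each of two Ising models with parameters $\theta_1^*$ and $\theta_2^*$, *change estimation* asks for $\delta\theta^*=\theta_1^*-\theta_2^*$. The hope is that the required $n$ reflects the complexity of the change, even when the two models are dense.

Fazayeli and Banerjee [1] gave this hope a geometric form. For a change whose structure is described by a norm $R$, they state an error bound of order

$$
w(\Omega_R)\,\Psi(C_r)/\sqrt n. \tag{1}
$$

Here $w(\Omega_R)$ is the Gaussian width of the unit ball and $\Psi(C_r)$ is a compatibility constant.

Their analysis assumes that the ratio of the two densities is sub-Gaussian with a fixed constant, which limits the total size of the change. For instance, adding $s$ disjoint edges of weight $\alpha$ to the empty graph gives a ratio with second moment $(1+\tanh^2\alpha)^s$. For fixed $\alpha$, the assumption then allows only a bounded number of changed edges.

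Some assumption is unavoidable. Gangrade, Nazer and Saligrama [5] showed that no bound of the form $\mathrm{poly}(s)\log p$ holds for all pairs of Ising models. They asked which assumptions on the models allow one to benefit from sparsity of the change. We show that random signs in a dense background of known scale are such an assumption, at every fixed temperature.

**Related Work:** The density ratio approach is analyzed in [1, 2, 3] under boundedness or tail conditions on the ratio. For Gaussian models, a covariance identity avoids such conditions [4], but it does not hold for binary data.

Algorithms for a single Ising model [6, 7, 8] have sample bounds exponential in the largest $\ell_1$ row norm. This norm is of order $\sqrt p$ for the Sherrington–Kirkpatrick (SK) model. For the zero-field SK model at high temperature, Gaitonde and Mossel [9] obtain entrywise accuracy $\epsilon$ from $\tilde O(p/\epsilon^4)$ samples.

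The closest result to ours is due to Chandrasekaran and Klivans [10]. They treat every fixed temperature with $e^{O(\sqrt{\log p})}\mathrm{poly}(p,1/\epsilon)$ samples. They also allow random couplings on an unknown graph, at a cost polynomial in its degree. Applied to changes between SK models, the bounds of [9, 10] are polynomial in $p$ however simple the change is.

**Our Contributions:** Under the Random Sign Assumption of Section 2.1, we prove the following.

- Any given coupling can be estimated in polynomial time with error $n^{-1/2+o(1)}\log p$. All entries of the change can be estimated simultaneously with error $n^{-1/2}(np)^{o(1)}$ (Theorem 3). For the SK model this removes the polynomial factor in $p$ from [10].
- The bound (1) holds up to a factor $(np)^{o(1)}$ for all sign-invariant norms, with no condition on the density ratio (Theorem 3).
- A fixed set of $s$ changes of constant size is recovered with a sample size polylogarithmic in $p$ and subpolynomial in $s$ (Theorem 4).
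- The factors $e^{\Theta(\sqrt{\log p})}$ for entrywise recovery and $e^{\Theta(\sqrt{\log s})}$ for support recovery are necessary (Theorem 5).

Our estimator processes the two samples separately, but it does not need to resolve the weak background couplings. To estimate $\theta_{ij}$, it splits a sample according to the sign of $x_ix_j$, solves one regularized problem on each part, and subtracts the optimal *values*. The background contributes a term of order one to each value. We show that these two terms nearly cancel, however correlated the remaining spins are.

Several ingredients are borrowed.

- The exponential loss is that of interaction screening [6].
- The split into an $\ell_1$ part and a ridge part follows [11].
- Deleting spins to gain independence is the cavity method [12], used for learning in [10].
- We use complex randomization to remove bias, an idea from measurement error models [13]. The moment sequence $1,1,0,0,\dots$ that our weights imitate is the singleton umbra of [14].

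Section 2 constructs the estimator, Section 3 gives its guarantees, and Section 4 concludes. Longer proofs are in the Appendix.

## 2 Change Estimation by Comparing Optimal Values

Throughout, $\langle u,v\rangle=\sum_k u_kv_k$ is bilinear, also for complex vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nu(f)=\int f\,d\nu$.

### 2.1 Ising Model

Let $p\ge3$, $x\in\{-1,1\}^p$ and $x_0=1$. For a symmetric matrix $\theta$ with zero diagonal, let

$$
P_\theta(x)\propto\exp\Big\{\sum_{0\le i<j\le p}\theta_{ij}x_ix_j\Big\}.
$$

The entries $\theta_{0j}$ are external fields. They are nuisance parameters and may differ between the two models. We regard $\delta\theta^*$ as a vector indexed by the pairs $1\le i<j\le p$.

**Random Sign Assumption:** There are known numbers $b,\beta\ge1$ and $\sigma_{ij}=\sigma_{ji}>0$ such that $\theta=A+W$, where

1. $A$ is deterministic, and $\sum_k|A_{ik}|\le b$ for all $i\ge1$;
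2. the variables $W_{ij}$, $i<j$, are independent and symmetric about zero, with $E\exp(W_{ij}^2/\sigma_{ij}^2)\le2$;
3. $\sum_{k\ne i}\sigma_{ik}^2\le\beta^2$ for all $i\ge1$.

The matrix $A$ and the laws of the $W_{ij}$ are unknown. The main case is $\sigma_{ij}=\beta/\sqrt p$. It covers the SK model at every inverse temperature up to $\beta/2$. It also covers arbitrary fixed magnitudes of at most $\beta/(2\sqrt p)$ with independent fair signs.

We require each of $\theta_1^*,\theta_2^*$ to satisfy the assumption, and their joint law is arbitrary. For example, they may share $W$, or one may be obtained from the other by deleting a fixed set of edges.

### 2.2 Loss Function

Fix one model and a pair $1\le i<j\le p$. Put

$$
I=\{0,\dots,p\}\setminus\{i,j\},\qquad \phi(x)=(x_ix_k)_{k\in I},\qquad \Gamma=\mathrm{diag}(\sigma_{ik}+\sigma_{jk})_{k\in I}.
$$

Then $|\Gamma\phi|\le2\beta$. Rows such as $\theta_i$ are restricted to $I$ from now on.

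Let $Q_\pm(\phi)=P_\theta(x_ix_j=\pm1,\ \phi(x)=\phi)$. Substituting $x_j=\pm x_i$ gives

$$
Q_\pm(\phi)=c_\pm\,e^{\langle\theta_i\pm\theta_j,\phi\rangle}\mu(\phi),\qquad c_\pm=c_0e^{\pm\theta_{ij}}. \tag{2}
$$

Here $c_0$ is a normalizing constant common to both signs, and

$$
\mu(\phi)\propto\exp\sum_{k<l,\ k,l\in I}\theta_{kl}\phi_k\phi_l
$$

is a probability measure on $\{-1,1\}^I$. We use only two properties of $\mu$: it is even, and it is independent of rows $i$ and $j$ of $W$.

Draw $\xi\in\mathbb R^I$ with independent $N(0,4)$ entries. This noise smooths discrete couplings. For $v=(v_0,u)\in\mathbb C\times\mathbb C^I$, $a\in\mathbb R^I$ and a real or complex measure $Q'$, define

$$
z(\phi;v,a)=v_0+\langle u+\xi,\Gamma\phi\rangle+\langle a,\phi\rangle,\qquad
F_{Q'}(v,a)=Q'(e^{z})-v_0+\frac\lambda2\langle u,u\rangle. \tag{3}
$$

To see what this loss measures, put

$$
a^*_\pm=-(A_i\pm A_j),\qquad g_\pm=\Gamma^{-1}(W_i\pm W_j)+\xi,
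$$

$$
\Lambda(r)=\log\mu\big(e^{\langle r,\Gamma\phi\rangle}\big),\qquad M(g)=\min_{r\in\mathbb R^I}\Big\{\Lambda(r)+\frac\lambda2|r-g|^2\Big\}.
$$

Minimizing first over $v_0$ and using (2), we obtain

$$
V^*_\pm:=\min_{v\in\mathbb R^p}F_{Q_\pm}(v,a^*_\pm)=1+\log c_0\pm\theta_{ij}+M(g_\pm). \tag{4}
$$

Given $\mu$, the vectors $g_+$ and $g_-$ have the same law. We will show that $M(g_\pm)$ fluctuates by only $O(\sqrt\lambda)$. Hence $(V_+^*-V_-^*)/2$ is close to $\theta_{ij}$.

### 2.3 Optimization

An error near $n^{-1/2}$ calls for $\lambda$ near $1/n$. At this level the ordinary empirical minimum can be biased by overfitting. We cancel the bias with random complex weights.

**Lemma 1.** *For every integer $K\ge1$ there is an explicit complex random variable $\zeta$ with*

$$
E\zeta=1,\qquad E\zeta^k=0\ \ (2\le k\le K),\qquad|\zeta|\le3K,\qquad|\arg\zeta|\le\frac\pi2-\frac1{6K^2}.
$$

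For $n\ge2$ and a failure probability $0<\eta\le1/2$, set

$$
D=e^{C_0\sqrt{\log(n/\eta)}},\quad L=\log\frac{np}\eta,\quad\lambda=\frac{D^{12}L}n,\quad K=\lceil\log n\rceil,\quad m=\frac n2. \tag{5}
$$

Here $C_0$ is a sufficiently large constant depending on $b,\beta$. In particular, $D\ge300K^2$.

**Algorithm 1 (estimate of $\theta_{ij}$ from samples $x^1,\dots,x^n$).**

1. If $\lambda L>1$, output $0$ and stop.
2. Draw $\xi$, $N\sim\mathrm{Poisson}(m)$, and independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$. Form the measures
$$
\hat Q_\pm=\frac1m\sum_{l\le\min(N,n)}\zeta_l\,\mathbb 1\{x^l_ix^l_j=\pm1\}\,\delta_{\phi(x^l)}.
$$
3. Define the real sets
$$
\mathcal X=\{(v',a):|v'|\le n,\ \|a\|_1\le2b\},
$$
$$
\mathcal Y=\{v'':|v''|\le n,\ |\langle v'',(1,\Gamma\phi(x^l))\rangle|\le1/D\text{ for all }l\},
$$
and compute
$$
\hat V_\pm=\min_{(v',a)\in\mathcal X}\ \max_{v''\in\mathcal Y}\ \mathrm{Re}\,F_{\hat Q_\pm}(v'+\mathrm iv'',a). \tag{6}
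$$
4. Output $\hat\theta_{ij}=(\hat V_+-\hat V_-)/2$.

**The objective in (6) is convex in $(v',a)$ and concave in $v''$.** Each sample contributes a nonnegative multiple of $e^{\mathrm{Re}\,z}\cos(\arg\zeta_l+\mathrm{Im}\,z)$, and the angle lies in $[-\pi/2,\pi/2]$ on $\mathcal Y$. The penalty contributes $\frac\lambda2(|u'|^2-|u''|^2)$. The ellipsoid method therefore computes (6) to accuracy $1/n$ in polynomially many arithmetic operations. This accuracy is absorbed in all bounds below.

### 2.4 Regularization Function

A norm $R$ is *sign-invariant* if changing the signs of any entries leaves it unchanged. Examples are the three norms considered in [1]: the $\ell_1$ norm, the group-sparse norm and the node perturbation norm.

Run Algorithm 1 on every pair in both models, with failure probability $\eta/p^2$ for each run. Put $d=\hat\theta_1-\hat\theta_2$, and soft-threshold at a level $\varepsilon$:

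$$
\delta\hat\theta_{ij}=\mathrm{sign}(d_{ij})\,(|d_{ij}|-\varepsilon)_+. \tag{7}
$$

This vector minimizes every sign-invariant norm over $\{y:\|y-d\|_\infty\le\varepsilon\}$. The user therefore does not have to choose $R$.

## 3 Statistical Recovery

### 3.1 Background and Assumption

The Random Sign Assumption is in force throughout. Probabilities are over $W$, the samples and the randomness of the algorithm. The letter $C$ denotes constants depending only on $b,\beta$. In the Appendix they do not depend on the tuning constants, so we may assume that $D$ exceeds any given one of them.

**Gaussian Width and Error Set:** Let $\Omega_R=\{y:R(y)\le1\}$ and $w(\Omega_R)=E\sup_{y\in\Omega_R}\langle G,y\rangle$, with $G$ standard Gaussian. Let $C_r$ be the cone generated by $\{y:R(\delta\theta^*+y)\le R(\delta\theta^*)\}$, and put $\Psi(C_r)=\sup\{R(y):y\in C_r,\ |y|\le1\}$. This cone is contained in the one used in [1].

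In the next two subsections we fix a model, a pair and a sign, and drop the subscript $\pm$. Let $v^*=(v_0^*,u^*)$ be the minimizer in (4), and define

$$
\psi(\phi)=e^{z(\phi;v^*,a^*)},\qquad\nu=\psi Q,\qquad Y(\phi)=|v_0^*|+|\log\psi(\phi)-v_0^*|.
$$

The optimality conditions are

$$
\nu(1)=1,\qquad\Gamma\nu(\phi)=-\lambda u^*. \tag{8}
$$

Also, $\nabla_aF_Q(v^*,a^*)=\nu(\phi)$.

### 3.2 Bounds on the Population Problem

**Theorem 1.** *Let $0<\lambda\le1$ and condition on $\mu$. There is a number $\bar M\in[0,C]$, the same for both signs, such that the following hold.*

*(a) If $\log p\le t\le1/\lambda$, then with probability at least $1-e^{-t}$,*

$$
|M(g)-\bar M|+\|\nu(\phi)\|_\infty\le C\sqrt{\lambda t}.
$$

*(b) For $B\ge C$, we have $E\,(Q+\nu)(Y>B)\le e^{-B^2/C}$. Moreover, $E\,\mu\big((d\nu/d\mu)^2\big)\le C$.*

Part (a) gives the cancellation between the two signs. Its gradient bound shows that optimizing over the unknown $a$ barely lowers the value. Part (b) says that the optimal weights $\psi$ are rarely large.

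### 3.3 Bounds on the Sample Problem

**Theorem 2.** *Use the parameters (5) and suppose $\lambda L\le1$. With probability at least $1-\eta/4$, the function $F_{\hat Q}(\cdot,a^*)$ has a critical point $\hat v\in\mathbb C^p$ such that $|\hat v|\le n$, $\mathrm{Im}\,\hat v\in\mathcal Y$, and*

$$
|F_{\hat Q}(\hat v,a^*)-V^*|+\|\nabla_aF_{\hat Q}(\hat v,a^*)-\nu(\phi)\|_\infty\le D^4\sqrt{L/n}.
$$

The bound contains no overfitting term of order $1/(\lambda n)$.

### 3.4 Statistical Recovery

**Theorem 3.** *Suppose both models satisfy the Random Sign Assumption. Let $n\ge2$ and $0<\eta\le1/2$.*

*(a) For either model and any fixed pair $(i,j)$, with probability at least $1-\eta$,*

$$
|\hat\theta_{ij}-\theta_{ij}|\le\frac{\log p}{\sqrt n}\exp\big(C\sqrt{\log(n/\eta)}\big).
$$

*(b) In (7), take $\varepsilon=n^{-1/2}\exp\big(C\sqrt{\log(np/\eta)}\big)$ with $C$ large enough, and put $\Delta=\delta\hat\theta-\delta\theta^*$. With probability at least $1-\eta$,*

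$$
|\Delta_{ij}|\le\min\{|\delta\theta^*_{ij}|,\,2\varepsilon\}\quad\text{for all }i<j,
$$

*and, simultaneously for all sign-invariant norms $R$,*

$$
\|\Delta\|_2\le\sqrt{2\pi}\;\varepsilon\;w(\Omega_R)\,\Psi(C_r).
$$

*Proof.* (a) We show that the error is at most $D^7L/\sqrt n$. This suffices because $L\le D\log p$.

If $\lambda L>1$, this bound exceeds $D$. The output is $0$, and $|\theta_{ij}|\le b+\beta\sqrt{\log(2/\eta)}\le D$ with probability at least $1-\eta$.

Otherwise, apply Theorem 1(a) with $t=L$ and Theorem 2, for both signs. The total failure probability is at most $\eta$. Write $\hat v=\hat v'+\mathrm i\hat v''$. The gradients of $\mathrm{Re}\,F_{\hat Q}$ in $v'$ and in $v''$ vanish at $(\hat v,a^*)$.

Choosing $(\hat v',a^*)$ in (6) and using concavity gives

$$
\hat V\le\mathrm{Re}\,F_{\hat Q}(\hat v,a^*).
$$

Choosing $\hat v''$ and using convexity together with $\|a-a^*\|_1\le4b$ gives

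$$
\hat V\ge\mathrm{Re}\,F_{\hat Q}(\hat v,a^*)-4b\,\|\nabla_aF_{\hat Q}(\hat v,a^*)\|_\infty.
$$

By (4), it follows that

$$
\big|\hat V_\pm-(1+\log c_0+\bar M\pm\theta_{ij})\big|\le C\big(D^4\sqrt{L/n}+\sqrt{\lambda L}\big)\le D^7L/\sqrt n.
$$

Subtracting the two values proves (a).

(b) By (a) and a union bound, $\|d-\delta\theta^*\|_\infty\le\varepsilon$ with probability at least $1-\eta$. On this event, each $\delta\hat\theta_{ij}$ lies between $0$ and $\delta\theta^*_{ij}$, and within $2\varepsilon$ of the latter. This is the first claim.

Sign-invariant norms are monotone in the absolute values of the entries, so $\Delta\in C_r$. The dual norm $R^*$ is also sign-invariant, and Jensen's inequality gives $w(\Omega_R)=ER^*(G)\ge\sqrt{2/\pi}\,R^*(\mathbf 1)$. Therefore

$$
\|\Delta\|_2^2\le2\varepsilon\|\Delta\|_1\le2\varepsilon R(\Delta)R^*(\mathbf 1)\le\sqrt{2\pi}\,\varepsilon\,w(\Omega_R)\Psi(C_r)\|\Delta\|_2.\qquad\blacksquare
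$$

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold with probability at least $1-\eta$. An $s$-sparse change satisfies*

$$
\|\Delta\|_2\le\sqrt{s/n}\,\exp\big(C\sqrt{\log(np/\eta)}\big).
$$

*For any change and $0<\epsilon\le1$, a sample size $n=\lceil\epsilon^{-2}\exp(C\sqrt{\log(p/(\epsilon\eta))})\rceil$ gives $\|\Delta\|_\infty\le\epsilon$.*

When the changed edges have a minimum size, the dependence on $p$ becomes polylogarithmic.

**Theorem 4.** *Suppose both models satisfy the Random Sign Assumption. Suppose $\delta\theta^*$ vanishes outside an unknown deterministic set $S$ of at most $s$ pairs, and $|\delta\theta^*_{ij}|\ge\alpha$ on $S$. Here $1\le s\le p^2$ and $0<\alpha\le1$ are known. If $0<\eta\le 1/2$ and*

$$
n\ge\alpha^{-10}\log^5(p/\eta)\,\exp\big(C\sqrt{\log(s/\eta)}\big),
$$

*then a polynomial-time procedure returns $S$ with probability at least $1-\eta$. Running Algorithm 1 on the returned pairs gives, with probability at least $1-2\eta$,*

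$$
\|\Delta\|_2\le\sqrt{s/n}\,\log p\,\exp\big(C\sqrt{\log(ns/\eta)}\big).
$$

The subpolynomial factors have a cause: among many spins, a few are almost frozen by the background.

**Theorem 5.** *There are absolute constants $c_*,s_0>0$ with the following property. Let $b=\beta=1$, $\sigma_{ij}=p^{-1/2}$, $s_0\le s\le p^{1/6}$ and $0<\alpha\le1$. If*

$$
n\le c_*\alpha^{-2}\exp\big(c_*\sqrt{\log s}\big),
$$

*then every procedure fails to return $S$ with probability at least $1/4$ on some instance satisfying the model assumptions of Theorem 4.*

Entrywise accuracy $\alpha/3$ determines $S$. Taking $s=\lfloor p^{1/6}\rfloor$, Corollary 1 and Theorem 5 show that entrywise accuracy $\epsilon\in[1/p,1/3]$, with failure probability $1/5$, has sample complexity

$$
\epsilon^{-2}\exp\Theta(\sqrt{\log p})
$$

over this class.

## 4 Conclusion

A dense background with random signs and a known scale bound costs only a subpolynomial factor in change estimation, at every fixed temperature. The two distributions may be nearly singular with respect to each other, and the sample may be far too small to resolve the background.

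The guarantees are for typical backgrounds, with $A$ chosen without looking at $W$. They do not cover norms that are not sign-invariant, such as the nuclear norm. We have not optimized the exponents in Theorem 4, and the constants in (5) are not meant for practical use. It remains open whether the rate of Theorem 3 is attainable when the bounds $\sigma_{ij}$ are unknown.

# Appendix

## A Background and Preliminaries

We use three published results. The last two are applied to real and imaginary parts separately.

**(F1) Smoothing** [15, Theorem 2]. Let $X,X'$ be i.i.d. real variables with $Ee^{(X-X')^2/2}\le4$. Then the convolution of the law of $X$ with $N(0,4)$ satisfies a log-Sobolev inequality with an absolute constant. By tensorization and Herbst's argument, a vector $g$ with independent coordinates of this kind satisfies $Ee^{t(f(g)-Ef(g))}\le e^{Ct^2}$ for all real $t$ and all 1-Lipschitz $f$.

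**(F2) Freedman's inequality** [16]. Consider a real martingale on $[0,1]$ that starts at $0$, has jumps bounded by $J$, and has predictable quadratic variation at most $\mathsf v$. With probability at least $1-2e^{-t}$, its absolute value never exceeds $C(\sqrt{\mathsf vt}+Jt)$.

**(F3) Matrix Bernstein inequality** [17]. Let $X_l$ be independent centered real symmetric $p\times p$ matrices with $\|X_l\|\le J$ and $\|\sum EX_l^2\|\le\mathsf v$. With probability at least $1-2pe^{-t}$, we have $\|\sum X_l\|\le C(\sqrt{\mathsf vt}+Jt)$.

*Proof of Lemma 1.* Put $\bar K=K+\frac12$, $\kappa=e^{-1/(32K^3)}$, and

$$
f_\kappa(\varphi)=\sum_{|k|\le K}\kappa^{-|k|}(1-|k|/\bar K)e^{\mathrm ik\varphi}.
$$

The formula for the Fejér kernel gives

$$
f_1(\varphi)=\frac{\sin^2(K\varphi/2)+\sin^2((K+1)\varphi/2)}{2\bar K\sin^2(\varphi/2)}\ge\frac1{4\bar K},
$$

because $|\sin(\varphi/2)|\le|\sin(K\varphi/2)|+|\sin((K+1)\varphi/2)|$. Also,

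$$
|f_\kappa-f_1|\le2K(\kappa^{-K}-1)\le\frac1{8K}\le\frac1{4\bar K}.
$$

Hence $f_\kappa/2\pi$ is a probability density on $[0,2\pi]$. Draw $\varphi$ from it and set $\zeta=\bar K(1-\kappa e^{\mathrm i\varphi})$.

For $0\le k\le K$ we have $E(1-\zeta/\bar K)^k=1-k/\bar K$. By linearity, $Eq(\zeta)=q(0)+q'(0)$ for every polynomial $q$ of degree at most $K$. This gives the moments. Finally, $|\zeta|\le2\bar K\le3K$, and

$$
|\arg\zeta|\le\arcsin\kappa\le\frac\pi2-\sqrt{1-\kappa^2}\le\frac\pi2-\frac1{6K^2}.\qquad\blacksquare
$$

## B The Population Problem

*Proof of Theorem 1.* By convexity, each coordinate $X$ of $\Gamma^{-1}(W_i\pm W_j)$ satisfies $Ee^{X^2}\le2$. So (F1) applies to $g$. The law of $g$ is symmetric and depends neither on $\mu$ nor on the sign. Since $\mu$ is even, the convex function $\Lambda$ is even and nonnegative.

**(a)** We have

$$
\sqrt{M(g)}=\min_r\Big(\Lambda(r)+\frac\lambda2|r-g|^2\Big)^{1/2}.
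$$

This is a minimum of $\sqrt{\lambda/2}$-Lipschitz functions of $g$, so it is $\sqrt{\lambda/2}$-Lipschitz. By Jensen's inequality and (F1), $EM(g)\le E\Lambda(g)\le C$. Put $\bar M=(E\sqrt{M(g)})^2\le C$.

By (F1), $|\sqrt{M(g)}-\sqrt{\bar M}|\le C\sqrt{\lambda t}$ with probability at least $1-e^{-t}/2$. Since $\lambda t\le1$, this gives $|M(g)-\bar M|\le C\sqrt{\lambda t}$.

Let $r=r(g)=g+u^*$ be the minimizer. It is an odd function of $g$, and

$$
\nu=e^{\langle r,\Gamma\phi\rangle-\Lambda(r)}\mu,\qquad\nabla\Lambda(r)+\lambda(r-g)=0.
$$

Put $\Sigma=\nabla^2\Lambda(r)=\mathrm{Cov}_\nu(\Gamma\phi)$. Differentiating the second identity gives $dr=\lambda(\Sigma+\lambda)^{-1}dg$, so $r$ is 1-Lipschitz. Since $\mathrm{Var}_\nu(\phi_k)\le1$,

$$
|d\,\nu(\phi_k)|=|\mathrm{Cov}_\nu(\phi_k,\langle dr,\Gamma\phi\rangle)|\le|\Sigma^{1/2}dr|\le\tfrac12\sqrt\lambda\,|dg|.
$$

Thus $\nu(\phi_k)$ is a $\sqrt\lambda$-Lipschitz function of $g$. It is odd, so it has mean zero. Now (F1) and a union bound over $k$ finish (a).

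**(b)** Draw $\phi\sim\mu$ independently of $\xi$ and of rows $i,j$. Call a random variable $X$ *light* if $Ee^{q|X|}\le e^{Cq^2}$ for all $q\ge1$. By Hölder's inequality, a sum of boundedly many light variables is light.

The variables $\theta_{ij}$ and $\langle\theta_i\pm\theta_j,\phi\rangle$ are light by assumption. For each $\phi$, the function $g\mapsto\langle r(g),\Gamma\phi\rangle$ is odd and $2\beta$-Lipschitz, so it is light by (F1).

If $X$ is light and odd in $\phi$, then $\log\mu(e^X)$ is nonnegative, and it is light by Jensen's inequality. Hence $\Lambda(r)$ is light. So is $\log c$, since

$$
1/c_0=\sum_\pm e^{\pm\theta_{ij}}\mu\big(e^{\langle\theta_i\pm\theta_j,\phi\rangle}\big).
$$

Now

$$
v_0^*=-\log c-\Lambda(r),\qquad\log\psi-v_0^*=\langle r,\Gamma\phi\rangle-\langle\theta_i\pm\theta_j,\phi\rangle.
$$

It follows that $Y$, $\log(dQ/d\mu)$ and $\log(d\nu/d\mu)$ are all light. This gives the second claim. By Cauchy–Schwarz it also gives $E(Q+\nu)(e^{qY})\le e^{Cq^2}$ for $q\ge1$. Markov's inequality with $q=B/(2C)$ proves the first claim. $\blacksquare$

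## C The Sample Problem

*Proof of Theorem 2.* Here $n\ge D^{12}L^2$ and $|\zeta|\le D/100$. We replace the population by the weighted sample one point at a time. Along this path the critical point is almost a martingale.

**i. Reduction to a finite population.** Apply Theorem 1(b) with $B=\log D$, and then Markov's inequality. For large $C_0$, with probability at least $1-(\eta/n)^{10}$,

$$
(Q+\nu)(Y>\log D)\le(\eta/n)^{10}.
$$

Condition on such $\theta$ and $\xi$. In particular, $|v_0^*|\le\log D$.

For the analysis only, draw $N_0=\lceil(n/\eta)^7\rceil$ independent points from $P_\theta$, indexed by $\omega$. Let $\pi$ be the uniform measure on the indices, and let $\phi_\omega$ be the feature vector of point $\omega$. Put $\psi_\omega=\psi(\phi_\omega)$ if the point has the chosen sign of $x_ix_j$, and $\psi_\omega=0$ otherwise. Let $\mathcal F=\{1\}\cup\{\phi_k:k\in I\}$.

Use a union bound, and Hoeffding's inequality for the variables truncated at $D$. With probability at least $1-\eta/100$,

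$$
\max_\omega\psi_\omega\le D,\qquad\max_{f\in\mathcal F}|\pi(\psi f)-\nu(f)|\le n^{-2}. \tag{9}
$$

Generate the data by drawing indices $\omega_1,\omega_2,\dots$ independently from $\pi$. The first $n$ indices are distinct with probability at least $1-n^2/N_0$. Conditionally on being distinct, they give an i.i.d. sample from $P_\theta$. At a cost of $n^2/N_0$ in probability, we may therefore work with these data. We condition on a population satisfying (9).

Let

$$
H=\sum_\omega\pi_\omega\psi_\omega(1,\Gamma\phi_\omega)(1,\Gamma\phi_\omega)^T+\mathrm{diag}(0,\lambda,\dots,\lambda).
$$

For real $v$ we have $v_0^2\le2\langle v,(1,\Gamma\phi)\rangle^2+8\beta^2|u|^2$. Since $\pi(\psi)\ge1/2$, it follows that $H\succeq(\lambda/C)\mathrm{Id}$. The vectors $\chi_\omega=H^{-1/2}(1,\Gamma\phi_\omega)$ therefore satisfy

$$
|\chi_\omega|^2\le\frac C\lambda\le\ell:=\frac m{D^{10}L},\qquad H_0:=\sum_\omega\pi_\omega\psi_\omega\chi_\omega\chi_\omega^T\preceq\mathrm{Id}.
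$$

Note that $\ell\ge1$.

Substitute $v=v^*+H^{-1/2}h$. For weights $\rho\in\mathbb C^{N_0}$, the objective (3) at $a=a^*$ becomes

$$
G(h,\rho)=\sum_\omega\rho_\omega\psi_\omega e^{\langle h,\chi_\omega\rangle}-v_0+\frac\lambda2\langle u,u\rangle.
$$

With derivatives taken in $h$, (8) and (9) give

$$
|G(0,\pi)-V^*|\le n^{-2},\qquad|\nabla G(0,\pi)|\le1/n,\qquad\nabla^2G(0,\pi)=\mathrm{Id}.
$$

**ii. A holomorphic critical point.** Define

$$
\|h\|_*=\max_\omega|\langle h,\chi_\omega\rangle|\le\sqrt\ell\,|h|,
$$

$$
\mathsf a(\rho)=\Big\|\sum(\rho_\omega-\pi_\omega)\psi_\omega\chi_\omega\chi_\omega^T\Big\|,\qquad\mathsf b(\rho)=\Big\|\sum|\rho_\omega|\psi_\omega\chi_\omega\chi_\omega^T\Big\|.
$$

Suppose $\mathsf a(\rho)<1/4$ and $\mathsf b(\rho)<D/8$. On the convex set $\{\|h\|_*\le1/D\}$, Cauchy–Schwarz gives

$$
\|\nabla^2G(h,\rho)-\mathrm{Id}\|\le\mathsf a(\rho)+2\mathsf b(\rho)/D\le1/2.
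$$

So $h\mapsto h-\nabla G(h,\rho)$ is $\frac12$-Lipschitz on this set, which contains at most one critical point. The contraction principle also gives the following statement.

> $(*)$ If $\|h_0\|_*+2\sqrt\ell\,|\nabla G(h_0,\rho)|<1/D$, then there is a critical point within distance $2|\nabla G(h_0,\rho)|$ of $h_0$.

Let $U$ be the set of $\rho$ with $\mathsf a<1/4$ and $\mathsf b<D/8$ that have a critical point $h(\rho)$ with $\|h(\rho)\|_*<1/D$. By the implicit function theorem, $U$ is open and $h(\rho)$ is holomorphic on $U$.

Let $U_0\subset U$ be the open set on which

$$
\mathsf a<1/8,\qquad\mathsf b<D/16,\qquad\|\rho\|_1<D,\qquad\|h(\rho)\|_*<1/(2D). \tag{10}
$$

By $(*)$ with $h_0=0$, we have $\pi\in U_0$, $|h(\pi)|\le2/n$ and $\|h(\pi)\|_*\le D^{-5}$.

Let $\rho\in U_0$ and $\|\rho'-\rho\|_1\le D/m$. Then $\mathsf a$ and $\mathsf b$ change by at most $D^2\ell/m$, and $|\nabla G(h(\rho),\rho')|\le2D^2\sqrt\ell/m$. By $(*)$,

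$$
\rho'\in U,\qquad|h(\rho')-h(\rho)|\le4D^2\sqrt\ell/m. \tag{11}
$$

**iii. The effect of one sample.** Fix $\rho\in U_0$ and write $h=h(\rho)$. Draw $\omega\sim\pi$ and $\zeta$ independently. Put $k=h(\rho+\zeta e_\omega/m)-h$, where $e_\omega$ is a coordinate vector. We claim that

$$
q:=\sup_{y\in\mathbb C^p,\ |y|=1}E|\langle y,k\rangle|^2\le16D^3/m^2. \tag{12}
$$

The matrix $J=\nabla^2G(h,\rho)$ is symmetric, and $\|J^{-1}\|\le2$. Write $k_\gamma=\langle k,\chi_\gamma\rangle$. Subtracting the two critical point equations gives

$$
-Jk=\frac\zeta m\psi_\omega e^{\langle h+k,\chi_\omega\rangle}\chi_\omega+\sum_\gamma\rho_\gamma\psi_\gamma e^{\langle h,\chi_\gamma\rangle}(e^{k_\gamma}-1-k_\gamma)\chi_\gamma.
$$

For a unit vector $y$, put $y'=J^{-1}y$, so that $|y'|\le2$. Then

$$
|\langle y,k\rangle|\le\frac Dm\psi_\omega|\langle y',\chi_\omega\rangle|+2\sum_\gamma|\rho_\gamma|\psi_\gamma|k_\gamma|^2|\langle y',\chi_\gamma\rangle|.
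$$

The first term has mean square at most $4D^3/m^2$, because $\psi_\omega\le D$ and $H_0\preceq\mathrm{Id}$. By Cauchy–Schwarz, the square of the second term is at most

$$
4\,\mathsf b\,|k|^2\sum_\gamma|\rho_\gamma|\psi_\gamma|k_\gamma|^2|\langle y',\chi_\gamma\rangle|^2.
$$

Bound $|k|$ by (11), and use $E|k_\gamma|^2\le\ell q$. The expectation of the last display is then at most

$$
256\,\mathsf b^2D^4\ell^2q/m^2\le D^6\ell^2q/m^2\le q/4.
$$

Hence $q\le8D^3/m^2+q/2$, which proves (12).

We track the following holomorphic functions on $U$:

$$
Z_\gamma(\rho)=\langle h(\rho),\chi_\gamma\rangle,\qquad V(\rho)=G(h(\rho),\rho),
$$

$$
T_f(\rho)=\sum_\gamma\rho_\gamma\psi_\gamma e^{Z_\gamma(\rho)}f(\phi_\gamma)\qquad(f\in\mathcal F).
$$

Their increments under $\rho\mapsto\rho+\zeta e_\omega/m$ obey these bounds:

| Function | Absolute value | Mean square |
|---|---|---|
| $Z_\gamma$ | $4D^2\ell/m$ | $16D^3\ell/m^2$ |
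| $V$ | $2D^2/m$ | $4D^4/m^2$ |
| $T_f$ | $D^4\sqrt\ell/m$ | $D^7/m^2$ |

The first row follows from (11) and (12). The second follows from $\partial V/\partial\rho_\omega=\psi_\omega e^{Z_\omega}$.

For the third row, split the increment into three parts.

- The added mass contributes at most $2D^2/m$.
- The part linear in $k$ is $\langle y,k\rangle$, where $y=\sum\rho_\gamma\psi_\gamma e^{Z_\gamma}f(\phi_\gamma)\chi_\gamma$. By Cauchy–Schwarz, $|y|\le2(\mathsf b\sum|\rho_\gamma|\psi_\gamma)^{1/2}\le D^{3/2}$.
- The remainder is at most $2\mathsf b|k|^2\le1/m$.

Now apply (11) and (12). The bounds on absolute values remain valid when $\zeta$ is replaced by any complex number of modulus at most $D$. Each of them is at most $1$.

**iv. The interpolation.** Let $N_t$ be a Poisson process of rate $m$, and put

$$
\rho_t=(1-t)\pi+\frac1m\sum_{l\le N_t}\zeta_le_{\omega_l},\qquad0\le t\le1.
$$

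When $N_1\le n$, the weights $\rho_1$ give the measure $\hat Q$. The union bounds below involve at most $e^{CL}$ events. We apply (F2) and (F3) with deviation parameter $CL$, so that the total failure probability is at most $\eta/10$.

By (F2), $\sup_t|N_t/m-t|\le1/20$, and in particular $N_1\le n$. The matrices $\zeta_l\psi_{\omega_l}\chi_{\omega_l}\chi_{\omega_l}^T$ have mean $H_0$ and norm at most $D^2\ell$. The second moments of their real and imaginary parts have norm at most $D^3\ell$. By (F3), each of their first $n$ centered partial sums, divided by $m$, has norm at most

$$
C\big(\sqrt{D^3\ell L/m}+D^2\ell L/m\big)\le1/20.
$$

The same holds with $\zeta_l$ replaced by $1$. Thus, for all $t\le1$,

$$
\mathsf a(\rho_t)\le\frac1{10},\qquad\mathsf b(\rho_t)\le1+\frac{3D}{100},\qquad\|\rho_t\|_1\le1+\frac D{50}. \tag{13}
$$

These bounds imply the first three conditions in (10).

Stop the process when it first leaves $U_0$. By (11), the stopped path stays in a compact subset of $U$. Let $\Phi$ be any tracked function, and put $\Phi_\omega(y)=\Phi(\rho+ye_\omega/m)$ for $y\in\mathbb C$. The generator of the process at $\rho\in U_0$ is

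$$
\mathcal A\Phi(\rho)=m\sum_\omega\pi_\omega\,E\big[\Phi_\omega(\zeta)-\Phi_\omega(0)-\Phi_\omega'(0)\big].
$$

The function $\Phi_\omega-\Phi_\omega(0)$ is holomorphic and bounded by $1$ on the disc of radius $D$. Its Taylor coefficient of order $d$ is therefore at most $D^{-d}$ in modulus. By Lemma 1, all terms of order at most $K$ cancel. Hence

$$
|\mathcal A\Phi(\rho)|\le m\sum_{d>K}100^{-d}\le1/n.
$$

By Dynkin's formula, the stopped process $\Phi(\rho_t)-\Phi(\pi)$ is within $1/n$ of a martingale. The table bounds its jumps, and $m$ times the last column bounds its predictable quadratic variation. By (F2), up to and including the stopping time,

$$
|Z_\gamma(\rho_t)-Z_\gamma(\pi)|\le CD^{-7/2},
$$

$$
|V(\rho_t)-V(\pi)|+|T_f(\rho_t)-T_f(\pi)|\le CD^{7/2}\sqrt{L/n}, \tag{14}
$$

for all $\gamma$ and $f$.

The first bound gives $\|h(\rho_t)\|_*\le1/(4D)$. Together with (13), it shows that all conditions in (10) would still hold at an exit time. This is impossible, since $U_0$ is open and the path is right-continuous. So the process never leaves $U_0$, and (14) holds at $t=1$.

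**v. Conclusion.** Put $\hat v=v^*+H^{-1/2}h(\rho_1)$. Then

$$
F_{\hat Q}(\hat v,a^*)=V(\rho_1),\qquad\nabla_aF_{\hat Q}(\hat v,a^*)=(T_{\phi_k}(\rho_1))_{k\in I}.
$$

By (9) and $|h(\pi)|\le2/n$, we have $|V(\pi)-V^*|+|T_f(\pi)-\nu(f)|\le C/n$. With (14), this gives the stated error bound. The inequality $\|h(\rho_1)\|_*<1/D$ gives the strip constraint in $\mathcal Y$.

It remains to bound $|\hat v|$. The critical point equation reads $\lambda\hat u=-\Gamma(T_{\phi_k}(\rho_1))_k$, and $|T_{\phi_k}(\rho_1)|\le2$. With (8), this gives $|\hat u|+|u^*|\le C/\lambda$. Also, $|\hat v_0-v_0^*|\le1/D+2\beta|\hat u-u^*|$. Therefore $|\hat v|\le C/\lambda+\log D\le n$. $\blacksquare$

## D Support Recovery

*Proof of Theorem 4.* We construct confidence intervals that are valid for all pairs but need only be short on $S$. All variables in this section are real.

For a small constant $c_1$ and a large constant $C_1$, reset the parameters to

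$$
\epsilon=c_1\alpha,\qquad L=\log(100p^2/\eta),\qquad\lambda=\epsilon^2/L,\qquad\tau=\epsilon\lambda,
$$

$$
B=C_1\sqrt{\log\frac{sL}{\epsilon\eta}},\qquad m=\Big\lceil\frac{e^{8B}}{\lambda\tau^2}\Big\rceil,\qquad J=\lceil2L/\epsilon\rceil.
$$

Use $J$ independent batches of size $m$. Then $Jm\le Ce^{8B}L^4\epsilon^{-9}$. This is within the stated sample size, because $e^{8C_1\sqrt{\log(L/\epsilon)}}\le e^{16C_1^2}L/\epsilon$.

Fix a model, a pair and a sign. Let $Q^1,\dots,Q^J$ be the ordinary empirical versions of $Q$ from the batches. Define two values by convex programs:

- $\underline V$ is the infimum of $F_{Q^l}(v,a)$ over $l\le J$, $v\in\mathbb R^p$ and $\|a\|_1\le2b$.
- $\overline V$ is the infimum of $F_{Q^1}(v,a)$ subject to $\|a\|_1\le2b$, $|v_0|\le B$, $\lambda|u|^2\le B^2$, and $|z-v_0|\le B$ on the support of $Q^1$.

Infinite values are allowed. Put $V^\circ=1+\log c+\bar M$. By Theorem 1(a), with probability at least $1-e^{-L}$,

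$$
|V^*-V^\circ|+\|\nu(\phi)\|_\infty\le C\epsilon. \tag{15}
$$

**i. A stability inequality.** Let $Q'$ be a positive measure with $d:=\max_{f\in\mathcal F}|Q'(\psi f)-\nu(f)|\le1/2$. On the event (15), we claim that

$$
F_{Q'}(v,a)\ge V^\circ-C(\epsilon+d+d^2/\lambda)\quad\text{for all }v\text{ and }\|a\|_1\le2b. \tag{16}
$$

The probability measure $\nu'=\psi Q'/Q'(\psi)$ satisfies $\|\nu'(\phi)-\nu(\phi)\|_\infty\le4d$. Minimizing over $v_0$ and applying Jensen's inequality gives

$$
F_{Q'}(v,a)\ge1-v_0^*+\log Q'(\psi)+\langle\Gamma(u-u^*)+a-a^*,\nu'(\phi)\rangle+\frac\lambda2|u|^2.
$$

By (8), the right side is at least

$$
V^*-Cd-4b\|\nu(\phi)\|_\infty-Cd\,|u-u^*|+\frac\lambda2|u-u^*|^2.
$$

Minimizing over $|u-u^*|$ proves (16).

**ii. Validity for all pairs.** We show that with probability at least $1-4e^{-L}$, (15) holds and

$$
\underline V-C\epsilon\le V^\circ\le\overline V+C\epsilon. \tag{17}
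$$

We have $F_{Q^l}(v^*,a^*)=V^*-1+Q^l(\psi)$, and $Q^l(\psi)$ has mean $1$ given $\theta,\xi$. By Markov's inequality, all batches have $Q^l(\psi)>1+\epsilon$ with probability at most $(1+\epsilon)^{-J}\le e^{-L}$. This gives the left inequality.

For the right inequality, call a set $\mathcal E$ *admissible* if $\mathcal E=-\mathcal E$ and $\mu(\mathcal E^c)\le\tau$. Define

$$
M'(g)=\min\Big\{\log\mu\big(\mathbb 1_{\mathcal E}e^{\langle r,\Gamma\phi\rangle+\langle a-a^*,\phi\rangle}\big)+\frac\lambda2|r-g|^2\Big\},
$$

where the minimum is over $r$, $\|a\|_1\le2b$ and admissible $\mathcal E$. Thus $1+\log c+M'(g)$ is the minimum of $F_{Q|_{\mathcal E}}(v,a)$ over $v$, $a$ and $\mathcal E$.

By symmetry, the logarithmic term is at least $\log(1-\tau)\ge-1$. Also, $M'\le M$. The first argument in the proof of Theorem 1(a) therefore applies to $\sqrt{1+M'}$. Given $\mu$, it yields a constant $\bar M'$ with $|M'(g)-\bar M'|\le C\epsilon$, with probability at least $1-e^{-L}$.

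By Theorem 1(b) and Cauchy–Schwarz, with probability at least $1/2$ every admissible set has $\nu(\mathcal E^c)\le C\sqrt\tau$. If (15) also holds, then (16) with $Q'=Q|_{\mathcal E}$ gives $M'(g)\ge\bar M-C\epsilon$. These events and the concentration event for $M'$ have a nonempty intersection. Hence $\bar M'\ge\bar M-C\epsilon$. Consequently, with probability at least $1-e^{-L}$,

$$
F_{Q|_{\mathcal E}}(v,a)\ge V^\circ-C\epsilon\quad\text{for all admissible }\mathcal E,\text{ all }v,\text{ and }\|a\|_1\le2b. \tag{18}
$$

Next consider the linear functions $o=z-v_0$ with $\lambda|u|^2\le B^2$ and $\|a\|_1\le2b$. Their Rademacher complexity is at most $C(B/\sqrt\lambda+\sqrt{\log p})/\sqrt m$. Apply symmetrization, contraction and the bounded differences inequality [18] to

$$
\min\{e^o,e^{B+1}\}\qquad\text{and}\qquad\min\{1,(|o|-B)_+\}.
$$

With probability at least $1-e^{-L}$, their integrals under $Q$ and $Q^1$ differ uniformly by at most $CBe^B/\sqrt{\lambda m}\le e^{-2B}\tau$.

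Take any $(v,a)$ feasible for $\overline V$, and put $\mathcal E=\{|o|\le B+1\}$. Then

$$
Q(\mathcal E^c)\le e^{-2B}\tau,\qquad F_{Q|_{\mathcal E}}(v,a)\le F_{Q^1}(v,a)+\tau.
$$

The set $\mathcal E$ is symmetric, so (2) gives $Q(\mathcal E^c)\ge c\,\mu(\mathcal E^c)$. There are two cases.

- If $c\ge e^{-2B}$, then $\mathcal E$ is admissible, and (18) gives $\overline V\ge V^\circ-C\epsilon$.
- If $c<e^{-2B}$, then $V^\circ\le C-2B\le-B\le\overline V$.

This proves (17).

**iii. Length for a given pair.** Put $\eta'=\eta/(100s)$. For large $C_1$, Theorem 1(b) gives

$$
E(Q+\nu)(Y>B)\le\eta'\tau/(Jm).
$$

So with probability at least $1-2\eta'$, we have $\nu(Y>B)\le\tau$, and $Y\le B$ on the support of every $Q^l$. Now apply Hoeffding's inequality to the truncated weights. Outside a further event of probability $\eta'$, every batch satisfies

$$
\max_{f\in\mathcal F}|Q^l(\psi f)-\nu(f)|\le\tau+e^B\sqrt{2\log(2pJ/\eta')/m}\le2\tau.
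$$

Suppose (15) also holds. Then (16) gives $\underline V\ge V^\circ-C\epsilon$. Moreover, $|v_0^*|\le B$ and $\lambda|u^*|^2\le2M(g)\le C\le B^2$. So $(v^*,a^*)$ is feasible for $\overline V$, and $\overline V\le V^\circ+C\epsilon$.

**iv. The procedure.** Since $V_+^\circ-V_-^\circ=2\theta_{ij}$, assign to $\theta_{ij}$ the interval

$$
\Big[\tfrac12(\underline V_+-\overline V_-)-C\epsilon,\ \ \tfrac12(\overline V_+-\underline V_-)+C\epsilon\Big],
$$

with $C$ as in (17). Report a pair when its intervals in the two models are disjoint.

Outside an event of probability $8p^2e^{-L}+12s\eta'\le\eta$, all intervals cover their targets, and those on $S$ have length at most $C\epsilon$. For small $c_1$ this length is less than $\alpha/2$. The reported set is then exactly $S$.

The final error bound follows from Theorem 3(a) with failure probability $\eta/(2s)$, and a union bound over $S$ and the two models. $\blacksquare$

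## E Lower Bound

*Proof of Theorem 5.* Divide the nodes into $2s$ hubs arranged in $s$ couples, $s$ leaves, and a set $\mathcal B$ of $p-3s$ further nodes. Give every node of $\mathcal B$ the field $1$. For a hub $i$ and $k\in\mathcal B$, let $W_{ik}=\pm1/(2\sqrt p)$ with independent fair signs. All other parameters of the second model are zero.

The first model has $s$ additional edges of weight $\alpha$. Leaf $l$ is joined to one of the two hubs of couple $l$. Every choice of these attachments satisfies the model assumptions of Theorem 4. We choose them independently and uniformly.

In both models, summing out the leaves and $\mathcal B$ shows that the law of the hubs is proportional to

$$
\prod_{k\in\mathcal B}\cosh\Big(1+\sum_iW_{ik}x_i\Big).
$$

Each inner sum is at most $s/\sqrt p$ in absolute value. Put $S_i=\sum_kW_{ik}$. By Taylor expansion, the logarithm of the product equals

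$$
\text{const}+\tanh(1)\sum_iS_ix_i+O\Big(\sum_{i\ne i'}|\langle W_i,W_{i'}\rangle|+\frac{s^3}{\sqrt p}\Big).
$$

The sum in the error term has mean at most $s^2/\sqrt p$, and $s\le p^{1/6}$. So with probability at least $0.99$, the law of the hubs is within an absolute constant factor of the product measure with fields $\tanh(1)S_i$.

The $S_i$ are independent, with variances in $[1/8,1/4]$. For large $s_0$, the Berry–Esseen theorem gives

$$
P\big(S_i\ge\tfrac18\sqrt{\log s}\big)\ge s^{-1/4}.
$$

With probability at least $1-(1-s^{-1/2})^s\ge0.99$, both hubs $i,i'$ of some couple satisfy this inequality. For that couple,

$$
P_{\theta_1^*}(x_i\ne x_{i'})\le Ce^{-c'\sqrt{\log s}}
$$

with absolute constants $C,c'>0$.

Reveal $W$ and all other attachments to the procedure. The second sample carries no information on the remaining attachment. For the first model, the Kullback–Leibler divergence between the two possibilities is $2\alpha\tanh(\alpha)\,P_{\theta_1^*}(x_i\ne x_{i'})$ per observation.

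For small $c_*$, the total divergence is at most $0.08$. By Pinsker's inequality, the remaining attachment is misidentified with conditional probability at least $0.4$. The average failure probability is thus at least $0.98\cdot0.4>1/4$, and some fixed choice of attachments has at least this failure probability. $\blacksquare$

## References

[1] F. Fazayeli and A. Banerjee. Generalized direct change estimation in Ising model structure. *ICML*, 2016. arXiv:1606.05302.

[2] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics*, 2017.

[3] B. Kim, S. Liu and M. Kolar. Two-sample inference for high-dimensional Markov networks. *Journal of the Royal Statistical Society B*, 2021.

[4] S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

[5] A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020. arXiv:2011.03678.

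[6] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[7] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[8] S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

[9] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024. arXiv:2311.09197.

[10] G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

[11] V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 2017.

[12] M. Mézard, G. Parisi and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

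[13] S. Novick and L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *Journal of the American Statistical Association*, 2002.

[14] E. Di Nardo and D. Senato. An umbral setting for cumulants and factorial moments. *European Journal of Combinatorics*, 2006.

[15] H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *Journal of Functional Analysis*, 2021. arXiv:2102.11476.

[16] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 1995.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[18] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 26. Cambridge University Press, 2014.
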